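# Conditions for Third-Order Convergence and Finite Exactness of the Region-Dividing Approach to Robust Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

The region-dividing approach approximates a robust semidefinite programming problem, polynomial in $p$ parameters ranging over a polytope, by imposing dilated linear matrix inequalities on $J$ subregions. Oishi bounded its error by the first power of the maximum radius of the subregions, which gives $O(J^{-1/p})$. This paper improves that bound for the same approximate problem, under Oishi's standing assumptions and further conditions on the constraint matrix at an optimal solution. If each diagonal block of this matrix has a kernel of dimension at most one at every parameter value, the error is of third order on divisions graded toward the boundary, and hence $O(J^{-3/p})$. The condition always holds for scalar constraints. For $p\ge2$, there is a problem in this class on which no division gives a better rate. For scalar constraints and $p\ge2$, a division adapted to the problem attains the error $\epsilon$ with $O(\epsilon^{-(p-1)/3}\log(1/\epsilon))$ subregions. Under a nondegeneracy condition, which allows kernels of any dimension, the error is zero for every sufficiently fine division. This condition is generic in polynomial optimization and in worst-case eigenvalue problems. The proofs rest on an exact description of the approximation by noncommuting matrices.

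**Keywords:** robust semidefinite programming, linear matrix inequalities, matrix dilation, error bound, finite exactness, matrix convex sets.

## 1. Introduction

A robust semidefinite programming (SDP) problem contains a linear matrix inequality (LMI) that must hold for all values of a parameter. It is NP-hard even for affine parameter dependence [2], and is usually replaced by an ordinary SDP problem with a smaller feasible region. For polynomial dependence, the resulting error can be driven to zero by raising the degree of a sum-of-squares (SOS) certificate [19]. The approach of Emoto–Oishi [7] instead fixes the size of each LMI and divides the parameter region.

The main theorem of Oishi [15, Theorem 9] bounds the error of this approach by a constant times the maximum radius of the division. Bounds of the same kind were later given for sparse dilations [18], functional variables [16], and SOS certificates on subregions [11]. Two questions remain. (i) How fast does the error really decrease? (ii) Why is it often zero at a finite resolution, as the computations of [15] suggest?

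We address both without changing the approximate problem. We keep the assumptions of [15], namely strict feasibility and bounded level sets. Let $K(\theta)$ be the constraint matrix at an optimal solution, let $p$ be the parameter dimension, and let $J$ be the number of subregions.

- Suppose that every diagonal block of $K(\theta)$ has a kernel of dimension at most one for every $\theta$. Then the error is $O(\delta^3)$ on each division of radius $\delta$ that is graded toward the boundary. Divisions independent of the problem data thus give $O(J^{-3/p})$ (Theorem 10). For $p\ge2$, neither the exponent nor the kernel condition can be improved, whatever division is used (Theorem 11).
- Suppose that the points where the blocks of $K$ are singular are nondegenerate. Then the error is zero on every sufficiently fine division (Theorem 14). This is generic for worst-case eigenvalue problems, which include polynomial optimization (Corollary 16). On a box, the adaptive algorithm of [15] with longest-edge bisection then reaches the exact value in finitely many steps (Theorem 19).
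- Suppose that $K$ is diagonal and $p\ge2$. Then a division depending on the optimal solution attains the error $\epsilon$ with $O(\epsilon^{-(p-1)/3}\log(1/\epsilon))$ subregions (Theorem 18). No nondegeneracy is needed.

For comparison, second order is the familiar rate for subdivision with Bernstein coefficients [9] or with differences of convex functions. See [20] and [17], respectively, for these tools in robust SDP. Third-order bounds for a single scalar function are known in global optimization [4, 6, 12], and the method of Dym [6] is also eventually exact on nondegenerate unconstrained problems. Those methods are designed for a given function, whereas here the function is matrix-valued and depends on the optimization variable. Subdivision has also been combined with SOS certificates of low degree [1].

For the SOS hierarchy on a hypercube, the worst-case error at level $k$ was recently announced to be of order $k^{-4}$ [3]. The error $\epsilon$ then requires Gram matrices with about $\epsilon^{-p/4}$ rows and $\epsilon^{-p/2}$ entries. Theorem 10 requires $O(\epsilon^{-p/3})$ LMIs of fixed size. Theorem 14 is a counterpart of Nie's theorem [14] on finite convergence of that hierarchy, and for scalar constraints it uses the same classical optimality conditions.

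Our tool is Theorem 2: the dilated LMIs test positivity at certain tuples of noncommuting matrices. Helton–Klep–McCullough [10] interpreted the matrix cube relaxation in this way, and the tuples that arise here form the minimal matrix convex set of Davidson–Dor-On–Shalit–Solel [5].

Section 2 recalls the approach and Section 3 describes it exactly. Section 4 contains the third-order bound and its optimality. Section 5 treats finite exactness, Section 6 adaptive division, and Section 7 examples. Section 8 concludes.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum singular value, and $\otimes$ for the Kronecker product. We put $\operatorname{Sym}X=(X+X^{\mathrm T})/2$ and $[S,T]=ST-TS$. The standard basis vectors are $e_i$, and $|\alpha|=\sum_i\alpha_i$ for a multi-index $\alpha$. Constants in $O(\cdot)$ may depend on the robust SDP problem, including $p$, but never on a division.

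## 2. Robust Semidefinite Programming and Its Approximation

We consider

$$P:\quad \text{minimize } c^{\mathrm T}x\quad\text{subject to } E(x)\succeq0,\quad F(x,\theta)\succeq0\quad(\forall\theta\in\Theta).$$

Here $\Theta\subset\mathbb R^p$ is a convex polytope with a nonempty interior. The symmetric matrices $E$ and $F$ are affine in $x\in\mathbb R^n$. The matrix $F$ is $m\times m$ and has degree at most $d_i$ in $\theta_i$. The following is Assumption 5 of [15] and is in force throughout.

**Assumption 1.** Some $x$ satisfies $E(x)\succ0$ and $F(x,\theta)\succ0$ for all $\theta\in\Theta$. The objective function has bounded level sets in the feasible region. □

In particular, $P$ has a minimizer. We fix one and call it $x^*$. Whenever we speak of the *blocks* of $F(x^*,\cdot)$, we refer to a fixed block-diagonal decomposition, possibly with only one block.

Let $\alpha$ range over the multi-indices with $0\le\alpha_i\le d_i$. For $\alpha\ne0$, let $\iota(\alpha)$ be the largest $i$ with $\alpha_i>0$, and put $\alpha^-=\alpha-e_{\iota(\alpha)}$. For a symmetric polynomial matrix $K(\theta)=\sum_\alpha K_\alpha\theta^\alpha$, define three block matrices.

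- $M(\theta)$ is the block column with blocks $\theta^\alpha I$.
- $G_K$ has the block $2K_0$ at $(0,0)$, the block $K_\alpha$ at $(0,\alpha)$ and $(\alpha,0)$ for $\alpha\neq0$, and zeros elsewhere.
- $H(\theta)$ has one block column for each $\alpha\ne0$. This column has $I$ in row $\alpha$, $-\theta_{\iota(\alpha)}I$ in row $\alpha^-$, and zeros elsewhere.

These are the matrices of [15]. They satisfy $M^{\mathrm T}G_KM=2K$ and $M^{\mathrm T}H=0$.

A *subregion* is a convex polytope $\Delta\subseteq\Theta$ with a nonempty interior. Its radius is $\operatorname{rad}\Delta=\min_{t\in\Delta}\max_{\theta\in\Delta}\max_i|\theta_i-t_i|$, and a minimizing $t$ is a *center*. We say that $K$ is *certified* on $\Delta$ if some matrix $W$ satisfies

$$G_K+H(v)W^{\mathrm T}+WH(v)^{\mathrm T}\succeq0\quad\text{for all vertices } v\text{ of }\Delta. \tag{1}$$

This implies $K\succeq0$ on $\Delta$.

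A *division* $\mathcal D$ is a finite family of subregions with disjoint interiors that covers $\Theta$. Its maximum radius is $\overline{\operatorname{rad}}\,\mathcal D$. The approximate problem $P(\mathcal D)$ minimizes $c^{\mathrm T}x$ subject to $E(x)\succeq0$ and to (1) for $K=F(x,\cdot)$ on each $\Delta\in\mathcal D$, with a separate $W$ for each $\Delta$. Its error is

$$\operatorname{err}\mathcal D=\min P(\mathcal D)-\min P\ge0,$$

understood as $+\infty$ if $P(\mathcal D)$ is infeasible. Theorem 9 of [15] gives $\operatorname{err}\mathcal D=O(\overline{\operatorname{rad}}\,\mathcal D)$ for fine divisions.

## 3. An Exact Description of the Approximation

### 3.1. Noncommuting parameter values

Let $\mathcal A(\Delta)$ be the set of tuples $A=(A_1,\dots,A_p)$ of real symmetric matrices, of any common size, of the form

$$A_i=\sum_v v_iR_v,\qquad R_v\succeq0,\qquad\sum_vR_v=I, \tag{2}$$

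where $v$ runs over the vertices of $\Delta$. Any other finite family of points of $\Delta$ also yields members of $\mathcal A(\Delta)$, since these points are convex combinations of vertices. For a polynomial matrix $K$, not necessarily square, define

$$A^\alpha=A_p^{\alpha_p}\cdots A_1^{\alpha_1},\qquad K[A]=\sum_\alpha K_\alpha\otimes\operatorname{Sym}A^\alpha .$$

This substitution acts entry by entry. It therefore respects block decompositions and constant congruences of $K$.

**Theorem 2.** *A symmetric polynomial matrix $K$ is certified on a subregion $\Delta$ if and only if $K[A]\succeq0$ for all $A\in\mathcal A(\Delta)$.*

*Proof.* Let $\mathcal L$ be the linear space of the families $(H(v)W^{\mathrm T}+WH(v)^{\mathrm T})_v$. Its orthogonal complement consists of the symmetric families $(Y_v)$ with

$$\sum_vY_vH(v)=0. \tag{3}$$

We first find a positive definite solution of (3). Take a small product grid of interior points $\theta^{(l)}$ of $\Delta$ such that the columns of the matrices $M(\theta^{(l)})$ span the whole space. Write $\theta^{(l)}=\sum_v\lambda_{lv}v$ as a convex combination with all $\lambda_{lv}>0$. Then $Y_v=\sum_l\lambda_{lv}M(\theta^{(l)})M(\theta^{(l)})^{\mathrm T}$ is positive definite. It satisfies (3) because $H$ is affine and $M^{\mathrm T}H=0$.

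Hence $\mathcal L$ meets the cone of positive semidefinite families only at zero, and the sum of the two is closed. By separation, (1) is solvable if and only if $\sum_v\operatorname{tr}G_KY_v\ge0$ for all $Y_v\succeq0$ satisfying (3).

Take such a family, not zero, and factor $\sum_vY_v=Z^{\mathrm T}Z$ with $Z$ of full row rank. Since $0\preceq Y_v\preceq Z^{\mathrm T}Z$, we have $Y_v=Z^{\mathrm T}R_vZ$ with $R_v\succeq0$ and $\sum_vR_v=I$. Define $A$ by (2), and let $Z_\alpha$ be the block columns of $Z$. Block column $\alpha$ of (3) reads

$$Z^{\mathrm T}(Z_\alpha-A_{\iota(\alpha)}Z_{\alpha^-})=0.$$

By induction, $Z_\alpha=A^\alpha Z_0$. With $z$ the vector of stacked columns of $Z_0$, we obtain

$$\sum_v\operatorname{tr}G_KY_v=2\sum_\alpha\operatorname{tr}K_\alpha Z_0^{\mathrm T}A^\alpha Z_0=2z^{\mathrm T}K[A]z. \tag{4}$$

This proves the "if" part. Conversely, given $A$ as in (2) and any $Z_0$, put $Z_\alpha=A^\alpha Z_0$ and $Y_v=Z^{\mathrm T}R_vZ$. Then (3) and (4) hold, which proves the "only if" part. □

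### 3.2. Preliminary estimates

For $t\in\mathbb R^p$, write $K(\theta)=\sum_\alpha K^t_\alpha(\theta-t)^\alpha$.

**Lemma 3.** *Let $A$ be as in (2).*

*(a) If $L$ is affine, then $L[A]=\sum_vL(v)\otimes R_v$. In particular, for a scalar affine function $s$, the eigenvalues of $s[A]$ lie in $s(\Delta)$.*

*(b) With $B_i=A_i-t_iI$, we have $K[A]=\sum_\alpha K_\alpha^t\otimes\operatorname{Sym}B^\alpha$.*

*(c) For a scalar affine function $s$, we have $s[A]^2\preceq\sum_vs(v)^2R_v$.*

*Proof.* Part (a) is immediate. For (b), apply the binomial theorem to each factor $A_i^{\alpha_i}$. Part (c) is Kadison's inequality: the difference of the two sides equals $\sum_v(s(v)I-s[A])R_v(s(v)I-s[A])$. □

**Lemma 4.** *For each $K$ there is $C$ with the following property. If $\operatorname{rad}\Delta\le h\le1$ and $K\succeq\epsilon I$ on $\Delta$, then $K[A]\succeq(\epsilon-Ch^2)I$ for all $A\in\mathcal A(\Delta)$.*

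*Proof.* Let $t$ be a center, $L$ the affine Taylor polynomial of $K$ at $t$, and $\eta=\sum_{|\alpha|\ge2}\|K^t_\alpha\|h^{|\alpha|}=O(h^2)$. At each vertex, $L(v)\succeq(\epsilon-\eta)I$, so $L[A]\succeq(\epsilon-\eta)I$. Since $\|A_i-t_iI\|\le h$, Lemma 3(b) gives $\|K[A]-L[A]\|\le\eta$. □

The next lemma converts a margin into a bound on the error.

**Lemma 5.** *There are $C_1,h_1>0$ with the following property. If $\overline{\operatorname{rad}}\,\mathcal D\le h_1$, $\epsilon\ge0$, and $F(x^*,\cdot)+\epsilon I$ is certified on every $\Delta\in\mathcal D$, then $\operatorname{err}\mathcal D\le C_1\epsilon$.*

*Proof.* Take a feasible $x^\circ$ with $F(x^\circ,\cdot)\succeq2\epsilon_0I$ on $\Theta$ for some $\epsilon_0>0$. By Lemma 4, we can choose $h_1$ so that $F(x^\circ,\cdot)[A]\succeq\epsilon_0I$ whenever $A\in\mathcal A(\Delta)$ and $\operatorname{rad}\Delta\le h_1$. By Theorem 2, the point $x=(\epsilon_0x^*+\epsilon x^\circ)/(\epsilon_0+\epsilon)$ is feasible for $P(\mathcal D)$ with suitable matrices $W$. Its objective value exceeds $\min P$ by at most $\epsilon\,c^{\mathrm T}(x^\circ-x^*)/\epsilon_0$. □

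Lemmas 4 and 5 already give the familiar second order, $\operatorname{err}\mathcal D=O((\overline{\operatorname{rad}}\,\mathcal D)^2)$. The rest of the paper goes beyond it.

## 4. A Third-Order Bound on the Approximation Error

### 4.1. An upper bound

Write $\Theta=\{\theta\mid s_k(\theta)\ge0,\ k=1,\dots,r\}$, with one affine function for each facet. Normalize the gradient $a_k$ of $s_k$ by $|a_k|=1$. For a set $\mathcal I$ of facet indices, let $\Pi_{\mathcal I}$ be the orthogonal projection onto $\{z\mid a_k^{\mathrm T}z=0,\ k\in\mathcal I\}$. There are finitely many such sets, so some $\gamma\ge1$ satisfies

$$|z-\Pi_{\mathcal I}z|\le\gamma\max_{k\in\mathcal I}|a_k^{\mathrm T}z| \tag{5}$$

for all $z$ and $\mathcal I$, an empty maximum being zero. Put $\kappa=1/(2\sqrt p\,(1+\gamma))$.

**Definition 6.** A subregion $\Delta$ is *$\delta$-graded* if $\operatorname{rad}\Delta\le\delta$ and

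$$\max_\Delta s_k-\min_\Delta s_k\le\kappa\min_\Delta s_k+\delta^2\qquad(k=1,\dots,r). \tag{6}$$

A division is $\delta$-graded if all its subregions are. □

Condition (6) restricts only the subregions within $O(\delta)$ of the boundary. It is met by geometric layers, like those used for boundary singularities in finite element methods.

**Lemma 7.** *For small $\delta$, intersect $\Theta$ with a grid of cubes of side $\delta$. The pieces can be cut into $\delta$-graded subregions, each with $O(1)$ vertices, so that their number increases by only $O(\delta^{1-p}\log(1/\delta))$.*

*Proof.* On a cube, $s_k$ varies by at most $\sqrt p\,\delta$. Hence (6) holds for $k$ unless $s_k<\sqrt p\,\delta/\kappa$ somewhere on the piece. In that case, call facet $k$ *near* the piece, and cut the piece by the hyperplanes $s_k=\delta^2(1+\kappa)^j$, $j=0,1,\dots$. Only $O(\log(1/\delta))$ of them meet it. All resulting subregions satisfy (6), and each has at most $2p+2r$ facets.

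There are $O(\delta^{1-p})$ pieces with exactly one near facet, and each yields $O(\log(1/\delta))$ subregions. For small $\delta$, two near facets cannot be parallel. There are therefore $O(\delta^{2-p})$ pieces with two or more near facets, and each yields $O(\log^r(1/\delta))$ subregions. □

The next lemma is the key step. It shows that, for a scalar quadratic function, a noncommuting tuple can be imitated to third order by ordinary points of $\Theta$. These points need not lie in $\Delta$.

**Lemma 8.** *Let $\Delta$ be $\delta$-graded, and let $q$ be a scalar quadratic function with Hessian $2Q$. Suppose that $q\ge-\eta$ at all points of $\Theta$ within Euclidean distance $2p\delta$ of $\Delta$. Then*

$$q[A]\succeq-(\eta+8p\gamma\|Q\|\delta^3)I\qquad(\forall A\in\mathcal A(\Delta)).$$

*Proof.* Fix a unit vector $\psi$ and put $t_i=\psi^{\mathrm T}A_i\psi$. By (2), $t\in\Delta$. Let $\Sigma$ be the Gram matrix of the $p$ vectors $(A_i-t_iI)\psi$, and factor it as $\Sigma=\sum_{l=1}^pz_lz_l^{\mathrm T}$. Expansion around $t$ gives

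$$\psi^{\mathrm T}q[A]\psi=q(t)+\sum_lz_l^{\mathrm T}Qz_l. \tag{7}$$

Put $\sigma_k=s_k(t)$. By Lemma 3(a) and (6),

$$\sum_l|z_l|^2=\operatorname{tr}\Sigma\le4p\delta^2,\qquad |a_k^{\mathrm T}z_l|\le|(s_k[A]-\sigma_kI)\psi|\le\kappa\sigma_k+\delta^2 .$$

Let $\mathcal I=\{k\mid\kappa\sigma_k\le\delta^2\}$ and $y_l=\Pi_{\mathcal I}z_l$. Then (5) gives $|z_l-y_l|\le2\gamma\delta^2$. For $k\in\mathcal I$ we have $a_k^{\mathrm T}y_l=0$. For $k\notin\mathcal I$ we have $\delta^2<\kappa\sigma_k$, so

$$|a_k^{\mathrm T}y_l|\le2\kappa\sigma_k+2\gamma\kappa\sigma_k=\sigma_k/\sqrt p .$$

Thus the $2p$ points $t\pm\sqrt p\,y_l$ belong to $\Theta$. They are within $2p\delta$ of $t$. Averaging $q$ over them yields

$$q(t)+\sum_ly_l^{\mathrm T}Qy_l\ge-\eta.$$

The left-hand side differs from (7) by at most $2\|Q\|\sum_l|z_l||z_l-y_l|$. Since $\sum_l|z_l|\le2p\delta$, this is at most $8p\gamma\|Q\|\delta^3$. □

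**Lemma 9.** *Suppose that $K(\theta)\succeq0$ and $\dim\ker K(\theta)\le1$ for all $\theta\in\Theta$. Then there is $C$ such that, for all small $\delta$, the matrix $K+C\delta^3I$ is certified on every $\delta$-graded subregion.*

*Proof.* By compactness, the second smallest eigenvalue of $K$ is at least some $\mu>0$ on $\Theta$. Let $t$ be a center of a $\delta$-graded subregion $\Delta$. After a constant orthogonal congruence, we can write

$$K=\begin{bmatrix}f&b^{\mathrm T}\\ b&L\end{bmatrix},\qquad f\text{ scalar},\quad b(t)=0,\quad L(t)\succeq\mu I .$$

If $K$ is scalar, omit $b$ and $L$. All estimates below are uniform in $t$, in the congruence, and in the size of $A$.

Let $\tilde f$ be the quadratic Taylor polynomial of $f$ at $t$, let $b_i=\partial_ib(t)$, and put

$$q(\theta)=\tilde f(\theta)-\sum_{i,j}b_i^{\mathrm T}L(t)^{-1}b_j\,(\theta_i-t_i)(\theta_j-t_j).$$

Its Hessian is bounded. At points of $\Theta$ within $2p\delta$ of $\Delta$, we have $L\succ0$ and

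$$0\le f-b^{\mathrm T}L^{-1}b=q+O(\delta^3).$$

By Lemma 8, $q[A]\succeq-O(\delta^3)I$ for $A\in\mathcal A(\Delta)$.

With $B_i=A_i-t_iI$, Lemma 3(b) gives

$$f[A]=\tilde f[A]+O(\delta^3),\qquad b[A]=\sum_ib_i\otimes B_i+O(\delta^2),\qquad L[A]=L(t)\otimes I+O(\delta).$$

Hence $L[A]\succ0$, and its Schur complement in $K[A]$ is

$$\tilde f[A]-\sum_{i,j}b_i^{\mathrm T}L(t)^{-1}b_j\,B_iB_j+O(\delta^3).$$

The coefficients $b_i^{\mathrm T}L(t)^{-1}b_j$ are scalars and are therefore symmetric in $i$ and $j$. This is where the kernel condition is essential. We may thus replace $B_iB_j$ by $\operatorname{Sym}(B_iB_j)$, and the Schur complement equals $q[A]+O(\delta^3)$. It follows that $K[A]+C\delta^3I\succeq0$ for a suitable $C$, and Theorem 2 applies. □

We can now state the main theorem.

**Theorem 10.** *Suppose that Assumption 1 holds and that each block of $F(x^*,\theta)$ has a kernel of dimension at most one for every $\theta\in\Theta$. Then there are $C,\delta_0>0$ such that the following hold for $0<\delta\le\delta_0$.*

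*(a) Every $\delta$-graded division satisfies*

$$\min P(\mathcal D)-\min P\le C\delta^3 .$$

*(b) There is a $\delta$-graded division, depending only on $\Theta$ and $\delta$, with $J=O(\delta^{-p})$ subregions of $O(1)$ vertices each. Its error is $O(J^{-3/p})$.*

*(c) If $F(x^*,\theta)\succ0$ on the boundary of $\Theta$, then the bound in (a) holds for every division with $\overline{\operatorname{rad}}\,\mathcal D\le\delta$.*

*Proof.* For (a), apply Lemma 9 to each block and then use Lemma 5. Part (b) follows from (a) and Lemma 7.

For (c), choose $\rho>0$ such that $F(x^*,\theta)\succeq\rho I$ whenever $\theta\in\Theta$ and $\min_ks_k(\theta)\le\rho$. Let $\operatorname{rad}\Delta\le\delta$ with $\delta$ small. If all $s_k\ge\rho/2$ on $\Delta$, then $\Delta$ is $\delta$-graded and Lemma 9 applies. Otherwise $F(x^*,\cdot)\succeq\rho I$ on $\Delta$, and Lemma 4 shows that it is certified there. Lemma 5 completes the proof. □

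If $F$ is diagonal, the kernel condition holds automatically. Theorem 10 thus covers all polynomial optimization problems over a polytope, and all robust linear programming problems of the form $P$ satisfying Assumption 1. In this case the eigenvalue bound $\mu$ is not needed. The constant in Lemma 9 then depends only on $\Theta$, the degrees, and a bound on the coefficients of $F(x,\cdot)$ over a level set. As in [15], the bound is then available before $P(\mathcal D)$ is solved.

### 4.2. Optimality of the bound

Consider two $3\times3$ polynomial matrices in scalar variables $s$ and $t$:

$$\Phi_1=\begin{bmatrix}s&t\\1&0\\0&1\end{bmatrix}\begin{bmatrix}2&s\\ s&2\end{bmatrix}\begin{bmatrix}s&1&0\\ t&0&1\end{bmatrix},\qquad \Phi_2=\begin{bmatrix}s\\ t\\1\end{bmatrix}\begin{bmatrix}s&t&1\end{bmatrix}.$$

On $[0,1]^2$, the matrix $\Phi_l$ is positive semidefinite with a kernel of dimension exactly $l$. Let $K^{(l)}(\theta)$ be block diagonal with the blocks $\Phi_l(\theta_i,\theta_j)$ for all ordered pairs $i\ne j$. Let $P_l$ be the problem of minimizing $x$ subject to $xI+K^{(l)}(\theta)\succeq0$ on $[0,1]^p$. It satisfies Assumption 1 and has $x^*=0$. The problem $P_1$ also satisfies the kernel condition of Theorem 10.

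**Theorem 11.** *Let $p\ge2$. Every division $\mathcal D$ of $[0,1]^p$ into $J$ subregions satisfies*

$$\operatorname{err}\mathcal D\ge\frac{J^{-3/p}}{150}\quad\text{for }P_1,\qquad\operatorname{err}\mathcal D\ge\frac{J^{-2/p}}{63}\quad\text{for }P_2 .$$

*Proof.* Some $\Delta\in\mathcal D$ has volume at least $1/J$. The Loomis–Whitney inequality [13] states that a compact set of volume $V$ in $\mathbb R^k$ has $k$ coordinate projections to $\mathbb R^{k-1}$ whose volumes have product at least $V^{k-1}$. By iteration, the projection of $\Delta$ to some $(\theta_i,\theta_j)$-plane has area at least $J^{-2/p}$. A triangle of maximum area in a planar convex body has at least a quarter of its area. Hence three points of $\Delta$ project to a triangle of area at least $J^{-2/p}/4$.

With $\phi_k=2\pi k/3$, $k=0,1,2$, write the vertices of this triangle as

$$\big(\bar s+2\xi_1\cos\phi_k+2\xi_2\sin\phi_k,\ \ \bar t+2\zeta_1\cos\phi_k+2\zeta_2\sin\phi_k\big).$$

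Its area is $3\sqrt3\,|\omega|$, where $\omega=\xi_1\zeta_2-\xi_2\zeta_1$. Thus $|\omega|\ge J^{-2/p}/(12\sqrt3)$. Since $|\omega|\le|\xi||\zeta|$, we may assume $|\xi|\ge|\omega|^{1/2}$, after exchanging $i$ and $j$ if necessary.

Give the three points of $\Delta$ the weights

$$R_k=\tfrac13(I+X_1\cos\phi_k+X_2\sin\phi_k),\qquad X_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad X_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

The resulting $A\in\mathcal A(\Delta)$ has

$$S:=A_i=\bar sI+\xi_1X_1+\xi_2X_2,\qquad T:=A_j=\bar tI+\zeta_1X_1+\zeta_2X_2 .$$

Both matrices have norm at most one, and

$$[S,T]=2\omega X_1X_2,\qquad[S,[S,T]]=4\omega(\xi_1X_2-\xi_2X_1).$$

For $P_1$, the block belonging to $(i,j)$ is

$$\Phi_1[A]=\begin{bmatrix}2S^2+2T^2+2\operatorname{Sym}(S^2T)&2S+\operatorname{Sym}(ST)&S^2+2T\\ 2S+\operatorname{Sym}(ST)&2I&S\\ S^2+2T&S&2I\end{bmatrix}.$$

Its quadratic form at $(\psi,-S\psi,-T\psi)$ equals

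$$\psi^{\mathrm T}(S^2T-STS)\psi=\tfrac12\psi^{\mathrm T}[S,[S,T]]\psi .$$

For a suitable unit vector $\psi$, this is $-2|\omega||\xi|$. The test vector has squared norm at most 3. By Theorem 2, every feasible $x$ of the approximate problem satisfies $x\ge\frac23|\omega|^{3/2}\ge J^{-3/p}/150$.

For $P_2$, the quadratic form of $\Phi_2[A]$ at $(\psi_1,\psi_2,-S\psi_1-T\psi_2)$ equals $-\psi_1^{\mathrm T}[S,T]\psi_2$. For suitable unit vectors $\psi_1$ and $\psi_2$, this is $-2|\omega|$. The test vector has squared norm at most 6. Hence $x\ge|\omega|/3\ge J^{-2/p}/63$. □

Thus $3/p$ is the exact exponent for the class of Theorem 10, even if divisions may be adapted to the problem and have arbitrarily thin subregions. Kernels of dimension two already destroy this rate.

## 5. Finite Exactness

Let $K\succeq0$ on $\Theta$. We call $\hat\theta\in\Theta$ a *singular point* if $K(\hat\theta)$ is singular. Let $N$ be a matrix whose columns form an orthonormal basis of $\ker K(\hat\theta)$, and let $K^+$ be the pseudoinverse of $K(\hat\theta)$. Let $\mathcal T$ be the tangent cone of $\Theta$ at $\hat\theta$. Then $\mathcal V=\mathcal T\cap(-\mathcal T)$ is the direction space of the smallest face containing $\hat\theta$. We write $\partial_u$ for a directional derivative at $\hat\theta$.

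**Definition 12.** A singular point is *nondegenerate* if the following two conditions hold.

(N1) $N^{\mathrm T}(\partial_uK)N\succ0$ for all $u\in\mathcal T\setminus\mathcal V$.

(N2) For a basis $u_1,\dots,u_d$ of $\mathcal V$, the symmetric matrix with blocks

$$Q_{ij}=N^{\mathrm T}\Big(\tfrac12\partial_{u_i}\partial_{u_j}K-(\partial_{u_i}K)K^+(\partial_{u_j}K)\Big)N$$

is positive definite. This condition is void if $\mathcal V=\{0\}$. □

For a one-dimensional kernel, $N^{\mathrm T}(\partial_uK)N$ and $2Q_{ij}$ are the first and second derivatives of the smallest eigenvalue of $K$. Then (N1) and (N2) are strict complementarity and second-order sufficiency for the minimization of this eigenvalue.

**Lemma 13.** *If $K\succeq0$ on $\Theta$ and all its singular points are nondegenerate, then there is $h_0>0$ such that $K$ is certified on every subregion of radius at most $h_0$.*

*Proof.* We show that each $\hat\theta\in\Theta$ has a ball around it in which $K$ is certified on every subregion. A Lebesgue number of this cover of $\Theta$ then gives $h_0$. At a nonsingular point, the claim follows from Lemma 4.

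Let $\hat\theta$ be singular. By Lemma 3(b), we may assume $\hat\theta=0$. After an orthogonal congruence,

$$K=\begin{bmatrix}f&b^{\mathrm T}\\ b&L\end{bmatrix},\qquad f(0)=0,\quad b(0)=0,\quad L(0)\succ0,$$

where $f$ is now a square matrix, and $b$ and $L$ may be absent. Denote partial derivatives at $0$ by subscripts, and put $Q_{ij}=\frac12f_{ij}-b_i^{\mathrm T}L(0)^{-1}b_j$ for $1\le i,j\le p$.

Let $\Delta$ lie in the Euclidean ball of a small radius $\rho$ around $0$, and let $A\in\mathcal A(\Delta)$. Then $\|A_i\|\le\rho$. For a vector $\psi$, put $\psi_i=(I\otimes A_i)\psi$ and $\nu^2=\sum_i|\psi_i|^2$. In each product $A^\alpha$, we let the outer factors act on $\psi$ and bound the remaining factors by $\rho$. This gives

$$\psi^{\mathrm T}f[A]\psi=\psi^{\mathrm T}\Big(\sum_if_i\otimes A_i\Big)\psi+\tfrac12\sum_{i,j}\psi_i^{\mathrm T}(f_{ij}\otimes I)\psi_j+O(\rho\nu^2),$$

$$b[A]\psi=\sum_i(b_i\otimes I)\psi_i+O(\rho\nu).$$

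Moreover, $L[A]=L(0)\otimes I+O(\rho)\succ0$. The Schur complement $\Gamma=f[A]-b[A]^{\mathrm T}L[A]^{-1}b[A]$ therefore satisfies

$$\psi^{\mathrm T}\Gamma\psi=\psi^{\mathrm T}\Big(\sum_if_i\otimes A_i\Big)\psi+\sum_{i,j}\psi_i^{\mathrm T}(Q_{ij}\otimes I)\psi_j+O(\rho\nu^2). \tag{8}$$

The two displayed terms and $\nu$ are invariant under an orthogonal change of the parameter coordinates, applied also to $A$. In estimating them, we may thus assume that $\mathcal V$ is spanned by the first $d$ axes. Split $\nu^2=\nu_\parallel^2+\nu_\perp^2$ according to $i\le d$ and $i>d$, and let $u^\perp$ denote the component of $u$ orthogonal to $\mathcal V$.

Since $f\succeq0$ on $\Theta$ and $f(0)=0$, we have $\partial_uf=0$ for $u\in\mathcal V$. By (N1) and compactness of the unit sphere in $\mathcal T\cap\mathcal V^\perp$, there is $\lambda>0$ with $\partial_uf\succeq\lambda|u^\perp|I$ for all $u\in\mathcal T$. Every vertex $v$ of $\Delta$ lies in $\mathcal T$ and has $|v^\perp|\le\rho$. Hence Lemma 3(a) and (c) give

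$$\sum_if_i\otimes A_i=\sum_v\partial_vf\otimes R_v\succeq\frac\lambda\rho\,I\otimes\sum_v|v^\perp|^2R_v\succeq\frac\lambda\rho\,I\otimes\sum_{i>d}A_i^2 .$$

Together with (8) and (N2), this yields

$$\psi^{\mathrm T}\Gamma\psi\ge\Big(\frac\lambda\rho-C\Big)\nu_\perp^2+\mu\nu_\parallel^2-C\nu_\parallel\nu_\perp-C\rho\nu^2,$$

with $\mu,C>0$ independent of $\rho$, $A$, and $\psi$. For small $\rho$, the right-hand side is nonnegative. Thus $K[A]\succeq0$, and Theorem 2 applies. □

**Theorem 14.** *Suppose that Assumption 1 holds and that all singular points of each block of $F(x^*,\cdot)$ are nondegenerate. Then there is $h_0>0$ such that*

$$\min P(\mathcal D)=\min P\qquad\text{whenever }\ \overline{\operatorname{rad}}\,\mathcal D\le h_0 .$$

*Proof.* By Lemma 13 and Theorem 2, the matrix $F(x^*,\cdot)$ is certified on each subregion of small radius. Hence $x^*$ is feasible for $P(\mathcal D)$ with suitable matrices $W$. □

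No grading is required, and the singular points may be located anywhere in the subregions. At interior points, (N2) is necessary apart from the semidefinite borderline case.

**Proposition 15.** *Let $K\succeq0$ on $\Theta$, and let a singular point lie in the interior of a subregion $\Delta$. If the matrix in (N2) has a negative eigenvalue, then $K$ is not certified on $\Delta$.*

*Proof.* Use the notation of Lemma 13. Here $\mathcal V=\mathbb R^p$, so all $f_i$ vanish. Let $k$ be the kernel dimension, and take $z_i\in\mathbb R^k$ with $|z_i|\le1$ and $\sum_{i,j}z_i^{\mathrm T}Q_{ij}z_j<0$. Put

$$B_i=\begin{bmatrix}0&z_i\\ z_i^{\mathrm T}&0\end{bmatrix},\qquad\psi=\sum_{l=1}^ke_l\otimes e_l\in\mathbb R^k\otimes\mathbb R^{k+1}.$$

For small $\tau>0$, the points $\pm p\tau e_i$ lie in $\Delta$. Giving them the weights $(I\pm B_i)/(2p)$ shows that $A=\tau B\in\mathcal A(\Delta)$. We have $\psi_i=\tau z_i\otimes e_{k+1}$, so (8) becomes $\tau^2\sum_{i,j}z_i^{\mathrm T}Q_{ij}z_j+O(\tau^3)$, which is negative for small $\tau$. □

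The next result concerns worst-case eigenvalue problems. Its case $m=1$ is polynomial optimization.

**Corollary 16.** *Let $\bar K(\theta)$ be any symmetric polynomial matrix. For almost every symmetric matrix $Z$ and vector $w\in\mathbb R^p$, the problem*

$$\text{minimize }x\quad\text{subject to }\ xI+\bar K(\theta)+Z+(w^{\mathrm T}\theta)I\succeq0\quad(\forall\theta\in\Theta)$$

*has zero error on all sufficiently fine divisions.*

*Proof.* Assumption 1 clearly holds. Let $\lambda_Z(\theta)$ be the smallest eigenvalue of $\bar K(\theta)+Z$. The singular points at $x^*$ are the minimizers of $\varphi(\theta)=\lambda_Z(\theta)+w^{\mathrm T}\theta$ on $\Theta$.

First fix $w$. The value $\min_\Theta\varphi$ is concave in $Z$, and hence differentiable almost everywhere. If $y$ is a unit eigenvector for $\lambda_Z$ at a minimizer, then $yy^{\mathrm T}$ is a supergradient of this value. For almost every $Z$, the eigenvalue is therefore simple at all minimizers.

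Next fix $Z$. The function $\lambda_Z$ is smooth on the open set $\Omega$ where the eigenvalue is simple. For each face of $\Theta$ of positive dimension, consider the gradient map of the restriction of $\lambda_Z$ to the affine hull of the face, within $\Omega$. Its critical values form a null set by Sard's theorem, and so does the image of the relative boundary of the face. Thus, for almost every $w$, each critical point of such a restriction of $\varphi$ has a nonsingular Hessian and is not on the relative boundary of the face.

The first property gives (N2) at every minimizer $\hat\theta\in\Omega$. If (N1) failed there, then $\{\theta\in\Theta\mid\nabla\varphi(\hat\theta)^{\mathrm T}(\theta-\hat\theta)=0\}$ would be a face with the critical point $\hat\theta$ on its relative boundary. This contradicts the second property.

Both exceptional sets of pairs $(Z,w)$ are semialgebraic, hence measurable, and they are null by Fubini's theorem. Theorem 14 completes the proof. □

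## 6. Adaptive Division

No reduction of complexity is guaranteed for the adaptive division in [15]. We give two guarantees. The first concerns scalar constraints and allows arbitrary degeneracy.

Call a cube of side $h$ *flat* for a scalar polynomial $f$ if it contains a point $t$ with

$$\sum_{\alpha\ne0}|f^t_\alpha|h^{|\alpha|}\le|f(t)| .$$

If such a cube lies in $\Theta$ and $f\ge0$ on it, then $f$ is certified on it by Lemma 3(b) and Theorem 2. The following count is an elementary estimate of Cartan type, in the spirit of the doubling coverings of [8].

**Lemma 17.** *In a grid of side $h\le1$, only $O(h^{1-p})$ of the cubes meeting $\Theta$ are not flat for $f$.*

*Proof.* Put $\tau=ph/\log2$. Call a point *exceptional* if $|\partial_ig|>|g|/\tau$ there for some $i$ and some $g=\partial^\beta f$, including $g=f$. At any other point $t$, we have $|\partial^\alpha f|\le\tau^{-|\alpha|}|f|$ for all $\alpha$. Hence

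$$\sum_{\alpha\ne0}|f^t_\alpha|h^{|\alpha|}\le(e^{ph/\tau}-1)|f(t)|=|f(t)| .$$

A cube that is not flat thus consists of exceptional points.

Fix $g$, $i$, and a line parallel to the $i$th axis, and let $d$ bound the degree of $f$. If $g$ is constant on the line, the pair $(g,i)$ contributes no exceptional point to it. Otherwise $\partial_ig/g=\sum_l1/(\theta_i-\rho_l)$, where the $\rho_l$ are at most $d$ complex roots. The contributed points are then within $d\tau$ of a root and have total length at most $2d^2\tau$. By Fubini's theorem, the exceptional points in a fixed bounded set have volume $O(h)$. Division by $h^p$ gives the claim. □

**Theorem 18.** *Suppose that Assumption 1 holds, $p\ge2$, and $F(x^*,\cdot)$ is diagonal. For each small $\epsilon>0$, there is a division with $\operatorname{err}\mathcal D\le\epsilon$ that has*

$$O\big(\epsilon^{-(p-1)/3}\log(1/\epsilon)\big)$$

*subregions, each with $O(1)$ vertices.*

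*Proof.* Let $\delta$ be a small power of $1/2$. Start from a fixed dyadic grid of side at most $\min\{1,h_1\}$, with $h_1$ as in Lemma 5. Throughout, discard the cubes that miss the interior of $\Theta$. Accept a cube if it lies in $\Theta$ and is flat for every diagonal entry of $F(x^*,\cdot)$. Split every other cube of side greater than $\delta$ into $2^p$ equal cubes, and repeat. Finally, intersect the remaining cubes of side $\delta$ with $\Theta$ and cut them as in Lemma 7.

A split cube of side $h$ either meets the boundary of $\Theta$ or is not flat for some entry. By Lemma 17, there are $O(h^{1-p})$ such cubes. Summing over dyadic $h\ge\delta$ gives $O(\delta^{1-p})$ cubes in total. After the final cuts, there are $O(\delta^{1-p}\log(1/\delta))$ subregions.

On the accepted cubes, $F(x^*,\cdot)$ is certified. On the other subregions, $F(x^*,\cdot)+C\delta^3I$ is certified by Lemma 9. Lemma 5 gives the error $O(\delta^3)$, and it remains to choose $\delta$ of order $\epsilon^{1/3}$. □

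This construction uses $x^*$, so Theorem 18 is an existence result. The second guarantee concerns Algorithm 11 of [15], which does not use $x^*$.

Let $\Theta$ be an axis-parallel box, and start from a division into such boxes whose approximate problem is feasible. Each iteration computes a minimizer of $P(\mathcal D)$. One exists because Theorem 2 shows that the set of feasible $x$ is closed, and Assumption 1 bounds its level sets. A subregion is *active* if one of its matrices (1) is singular at this minimizer. The iteration selects an active subregion of maximum radius and divides it. We specify that it bisects a longest edge.

**Theorem 19.** *Under the hypotheses of Theorem 14, this algorithm, run without a stopping tolerance, reaches $\min P(\mathcal D)=\min P$ after finitely many iterations.*

*Proof.* Let $(x,\{W_\Delta\})$ be the computed minimizer, and suppose that $c^{\mathrm T}x>\min P$. We claim that some active subregion has radius greater than $h_0$, the radius supplied by Lemma 13 for all blocks.

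Otherwise, choose a solution $W^*_\Delta$ of (1) for $x^*$ on each active subregion, and put $W^*_\Delta=W_\Delta$ on the others. Move slightly from $(x,\{W_\Delta\})$ toward $(x^*,\{W^*_\Delta\})$. The constraint $E\succeq0$ and the constraints of the active subregions are preserved by convexity. The others are preserved because they hold strictly. The objective value decreases, which is a contradiction.

As long as the error is positive, each iteration therefore bisects a box of radius greater than $h_0$. Any $p$ successive longest-edge bisections at least halve the radius of a box. Hence only finitely many such boxes can occur. □

## 7. Examples

**Example 20 (The first problem of [15]).** The first numerical example of [15] maximizes a function $f_1(\theta_1)+f_2(\theta_2)$ over a square, and the coarsest division appears to be exact. It is exact. Indeed, $f[A]=f_1(A_1)+f_2(A_2)\preceq(\max f_1+\max f_2)I$ by the spectral theorem. □

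**Example 21 (The second problem of [15]).** The second example maximizes $f=\theta_1\theta_2(9-5\theta_1-5\theta_2)$ over $[0,1]^2$. The maximum $1.08$ is attained only at $(0.6,0.6)$, and this point is nondegenerate. Theorems 14 and 19 thus apply. In fact, two subregions suffice.

With $B_i=A_i-0.6I$ and $K=1.08-f$, we have

$$\psi^{\mathrm T}K[A]\psi=3|B_1\psi|^2+3|B_2\psi|^2+(B_2\psi)^{\mathrm T}(5A_1+5A_2-3I)B_1\psi .$$

On the part of the square where $\theta_1+\theta_2\le1.8$, the middle matrix has norm at most 6, so $K[A]\succeq0$. On the remaining triangle, $f[A]=\operatorname{Sym}\big(A_2(9I-5A_1-5A_2)A_1\big)$ has norm at most 1, so again $K[A]\succeq0$.

Theorem 2 also accounts for the gap on the undivided square. Put $\Lambda=\operatorname{diag}(0.8-a,\,0.1)$ with $a=-1/360$. Give the vertices $(1,0)$ and $(0,1)$ the weights $\frac12(\Lambda\pm\sqrt{\det\Lambda}\,X_2)$, and give $(1,1)$ the weight $I-\Lambda$. Then

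$$e_1^{\mathrm T}f[A]e_1=1.08-\frac{a^2(9+5a)}4+\frac{0.8-a}{80}=1.090017\ldots.$$

This lower bound on the approximate minimum agrees with the value computed in [15] to all the digits reported there. □

**Example 22 (Grading is necessary).** Maximize $-\theta_1\theta_2$ over $[0,1]^2$, so that $K=\theta_1\theta_2$. Suppose that the division contains $[0,h]^2$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto two lines in $\mathbb R^2$ at angle $\pi/3$. Give $(h,0)$ and $(0,h)$ the weights $\Pi_1/2$ and $\Pi_2/2$, and give the origin the remaining weight. Then $K[A]=(h^2/4)\operatorname{Sym}(\Pi_2\Pi_1)$ has the eigenvalue $-h^2/32$. Uniform grids therefore have an error of at least $h^2/32$, while graded divisions achieve third order by Theorem 10. □

## 8. Conclusion

The dilated LMIs of the region-dividing approach test positivity at noncommuting parameter values. This description improves the first-order bound of [15] for the same approximate problem. When the blocks of the optimal constraint matrix have kernels of dimension at most one, graded divisions give third order, and for $p\ge2$ the resulting rate $J^{-3/p}$ is optimal for that class. When the singular points are nondegenerate, every sufficiently fine division is exact.

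For scalar constraints, we have not shown that the exponent $(p-1)/3$ in Theorem 18 is optimal, or that an algorithm without knowledge of $x^*$ attains it. The threshold $h_0$ in Theorem 14 depends on the optimal solution, and we have not given an *a priori* estimate of it.

## References

[1] A. A. Ahmadi, S. Dash, Y. Hua, and B. Stellato, "Disjunctive sum of squares," arXiv:2605.28674, 2026.

[2] A. Ben-Tal and A. Nemirovski, "Robust convex optimization," *Mathematics of Operations Research*, vol. 23, pp. 769–805, 1998.

[3] A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, "Optimal degree bounds for sum-of-squares representations," arXiv:2610.24638, 2026.

[4] H. Cornelius and R. Lohner, "Computing the range of values of real functions with accuracy higher than second order," *Computing*, vol. 33, pp. 331–347, 1984.

[5] K. R. Davidson, A. Dor-On, O. M. Shalit, and B. Solel, "Dilations, inclusions of matrix convex sets, and completely positive maps," *International Mathematics Research Notices*, no. 13, pp. 4069–4130, 2017.

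[6] N. Dym, "Quasi branch and bound for smooth global optimization," arXiv:2005.13728, 2020.

[7] K. Emoto and Y. Oishi, "Analysis and synthesis of control systems rationally dependent on uncertain parameters" (in Japanese), *Transactions of the Society of Instrument and Control Engineers*, vol. 41, pp. 314–321, 2005.

[8] O. Friedland and Y. Yomdin, "Doubling coverings of algebraic hypersurfaces," *Pure and Applied Functional Analysis*, vol. 2, 2017.

[9] J. Garloff, "Convergent bounds for the range of multivariate polynomials," in *Interval Mathematics 1985*. Berlin: Springer, 1986, pp. 37–56.

[10] J. W. Helton, I. Klep, and S. McCullough, "The matricial relaxation of a linear matrix inequality," *Mathematical Programming*, vol. 138, pp. 401–445, 2013.

[11] T. Jennawasin and Y. Oishi, "A region-dividing technique for constructing the sum-of-squares approximations to robust semidefinite programs," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

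[12] K. Kumar and I. Bajaj, "A cubic underestimator for deterministic global optimization," arXiv:2610.33836, 2026.

[13] L. H. Loomis and H. Whitney, "An inequality related to the isoperimetric inequality," *Bulletin of the American Mathematical Society*, vol. 55, pp. 961–962, 1949.

[14] J. Nie, "Optimality conditions and finite convergence of Lasserre's hierarchy," *Mathematical Programming*, vol. 146, pp. 97–121, 2014.

[15] Y. Oishi, "A region-dividing approach to robust semidefinite programming and its error bound," Technical Report METR 2006-10, The University of Tokyo, 2006.

[16] Y. Oishi, "Asymptotic exactness of parameter-dependent Lyapunov functions: an error bound and exactness verification," Technical Report NANZAN-TR-2007-02, Nanzan University, 2007.

[17] Y. Oishi and T. Alamo, "Robust semidefinite programming problems with general nonlinear parameter dependence: approaches using the DC-representations," Technical Report NANZAN-TR-2010-05, Nanzan University, 2011.

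[18] Y. Oishi and Y. Isaka, "Exploiting sparsity in the matrix-dilation approach to robust semidefinite programming," Technical Report METR 2006-63, The University of Tokyo, 2006.

[19] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Mathematical Programming*, vol. 107, pp. 189–211, 2006.

[20] Y. Xu and F. Jabbari, "GriD-LMIA: the gridding-based differentiable parameter-dependent LMI assembler," arXiv:2608.03175, 2026.
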